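# Finite Width Squares the Error: Sparse Random Feature Models Beyond Their Kernel Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse random feature models are designed to imitate additive Gaussian kernel regression, and the usual guarantees bound how much they lose against it. We ask how much they can gain. Given $m$ noiseless samples of any nonzero low-order function of exponential type, such as a polynomial or a band-limited function, we determine the super-exponential rate of the minimum $\ell_2$-norm interpolant at every width $N$ from $m^{1+\delta}$ to infinity. At polynomial width, its test error is the kernel's error raised to the power $2+o(1)$. No ridge parameter, and no other choice of kernel coefficients, closes this gap.

For exponential polynomials in one variable we also find the exact base. With weights of variance $\sigma^2$, the test error is $\big((4+o(1))\sigma^2te^{-t}/m\big)^m$, where $t=\min\{1,\log(N/m)/(2m)\}$. Thus the rate worsens as the model widens, and it reaches the kernel rate only at width $e^{(2+o(1))m}$.

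## 1 Introduction

Random feature regression replaces a kernel by an average of $N$ randomly drawn features (Rahimi and Recht, 2007). For a target that is a sum of functions of $q$ variables each, one draws weights with only $q$ nonzero coordinates (Hashemi et al., 2021). As $N\to\infty$, the model converges to regression with an additive kernel, as in SALSA (Kandasamy and Yu, 2016). The kernel is usually regarded as the ideal, and finite width as the price of cheaper computation.

The experiments of Xie et al. (2021) do not fit this picture. Their pruning method, SHRIMP, starts from the minimum $\ell_2$-norm interpolant with sparse features, and this starting point can already beat its own kernel limit. For $\cos x_1+\sin x_2$, their Table 2 reports test errors of $5.45\times10^{-24}$ for the features and $1.26\times10^{-15}$ for the kernel. Their Appendix B.5 shows a gap for a quadratic target that persists as $N$ grows, and leaves it unexplained. Round-off may contribute to such numbers, so we pose the question in exact arithmetic:

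> *By how much can a sparse random feature model outperform its own kernel limit, and how wide must it be before the advantage disappears?*

Our main contributions are the following.

1. We determine the leading exponent of the test error for all fixed $q\le d$, all widths $m^{1+\delta}\le N\le\infty$, and every nonzero order-$q$ target of exponential type (Theorem 1). Polynomial width doubles the exponent of the kernel.

2. Our lower bound holds for each individual target and for every linear combination of the kernel sections at the data. The advantage of finite width therefore cannot be reproduced by regularizing the kernel.

3. For exponential polynomials in one variable, we determine the $m$-th root of the test error up to a factor $1+o(1)$ (Theorem 2). Widening already hurts at polynomial widths: passing from $m^2$ to $m^3$ features multiplies the error by $(2+o(1))^m$.

### 1.1 Related Work

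**Finite Width and the Kernel Limit.** Rudi and Rosasco (2017), Bach (2017) and Mei et al. (2021) give widths at which random features match kernel methods. Jacot et al. (2020) show that finite width acts as an additional ridge in a Gaussian model. Under a Gaussian universality ansatz, Simon et al. (2024) conclude that infinite width is optimal once the ridge is tuned. Theorem 1 shows that this conclusion fails for Fourier features in fixed dimension. Kim (2026) computes corrections of order $1/N$ at fixed sample size and gives examples of either sign. The gap found here is a power of the error itself.

**Super-exponential Approximation.** Upper bounds for Gaussian kernel interpolation are classical (Wendland, 2005). On an interval, Karvonen and Suzuki (2022) identify the worst-case rate $(m!)^{-1/2}$ over the unit ball of the Gaussian RKHS, up to exponential factors. A worst-case bound does not determine the error for a given target.

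Yarotsky (2013) gives exact univariate error formulas for interpolation by $m$ Gaussians or $m$ real exponentials. The scales $(m!)^{-1/2}$ and $(m!)^{-1}$ are visible in these formulas, and they are the closest precursor of our result that we know. Ming and Yu (2025, 2026) prove that the span of random Fourier features contains super-exponentially accurate approximants, and that the feature matrix has rapidly decaying singular values. We study the particular function selected by overparameterized minimum-norm interpolation, and prove matching upper and lower bounds as a function of the width.

### 1.2 Notation

We fix $1\le q\le d$, $\sigma>0$, $\delta>0$ and the target $f$. The data $x_1,\dots,x_m$ are i.i.d. from the uniform probability measure $\mu$ on $[-1,1]^d$, and $y_j=f(x_j)$. For functions of $x$, the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\mu$. The test error of $g$ is $\mathcal E(g)=\|g-f\|_2^2$.

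The width $N=N(m)$ is any sequence with $m^{1+\delta}\le N\le\infty$. We write "w.h.p." for "with probability tending to one as $m\to\infty$", and always take $m$ sufficiently large. Positive constants $c,C$ may change from line to line. They may depend on any fixed parameter, but not on $m$ or $N$.

## 2 Preliminaries

Let $\mathcal A$ be the set of multi-indices $\alpha\in\mathbb N^d$ with at most $q$ nonzero entries, and let $B=\binom dq$.

**Definition 2.1 (Order-$q$ Function of Exponential Type).** This is a function $f(x)=\sum_{\alpha\in\mathcal A}f_\alpha x^\alpha/\alpha!$ with $|f_\alpha|\le C^{|\alpha|+1}$.

The class contains all finite sums of products of polynomials, exponentials, sines, cosines and sinc functions of linear forms, provided each product involves at most $q$ variables. It includes the seven benchmark functions $f_1,\dots,f_7$ of Xie et al. (2021).

**Definition 2.2 ($q$-sparse Gaussian Weights).** Let $N=nB$. For each $S\subseteq[d]$ with $|S|=q$, draw $n$ vectors from $\mathcal N(0,\sigma^2I)$ on the coordinate subspace $\mathbb R^S$, independently of each other and of the data. Let $\rho_N$ be the empirical measure of the resulting weights $\omega_1,\dots,\omega_N$, and let $\rho_\infty=\mathbb E\rho_N$. We write $\|\cdot\|_N$ for the norm of $L^2(\rho_N)$.

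For real $k\ge 0$, let $\mathcal P_k$ be the span of the monomials with $\alpha\in\mathcal A$ and $|\alpha|\le k$. Then $\dim\mathcal P_k=(1+o(1))Bk^q/q!$. Our rates are expressed through

$$r=\Big(\frac{q!\,m}{B}\Big)^{1/q},\qquad L=\sqrt{\min\{r,\log N\}},\qquad \tau=\frac Lr .$$

Here $r$ is the polynomial degree that $m$ samples can resolve. Note that $L\to\infty$ and $r^{-1}\le\tau\le r^{-1/2}$.

## 3 Minimum-Norm Interpolation at Finite and Infinite Width

Define the kernel, its Gram matrix and the span of its sections by

$$k_N(x,x')=\int e^{i\langle\omega,x-x'\rangle}d\rho_N(\omega),\qquad K_N=\big(k_N(x_j,x_l)\big)_{j,l},\qquad \mathcal V_N=\operatorname{span}\{k_N(\cdot,x_j)\}_{j\le m}.$$

The minimum-norm interpolant is $\hat f_N=\sum_ju_jk_N(\cdot,x_j)$ with $u=K_N^\dagger y$.

**Connection to SHRIMP and SALSA.** For finite $N$, let $A_{jl}=e^{i\langle\omega_l,x_j\rangle}$ and $g_c(x)=\sum_lc_le^{i\langle\omega_l,x\rangle}$. Then $K_N=AA^*/N$, and $\hat f_N=g_{A^\dagger y}$ is the initial iterate of SHRIMP. For $N=\infty$,

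$$k_\infty(x,x')=\frac1B\sum_{|S|=q}e^{-\sigma^2|x_S-x'_S|^2/2}.$$

The space $\mathcal V_\infty$ contains the kernel ridge estimator for every ridge parameter. It also contains every iterate of kernel gradient descent started at zero.

**Frequency Representation.** For $v\in L^2(\rho_N)$ and $u\in\mathbb C^m$, put

$$\mathcal Fv(x)=\int v(\omega)e^{i\langle\omega,x\rangle}d\rho_N(\omega),\qquad Q_u(\omega)=\sum_ju_je^{-i\langle\omega,x_j\rangle}.$$

Then $\mathcal FQ_u=\sum_ju_jk_N(\cdot,x_j)$, and

$$\sum_j\bar u_j\,\mathcal Fv(x_j)=\int v\,\overline{Q_u}\,d\rho_N,\qquad u^*K_Nu=\|Q_u\|_N^2. \tag{1}$$

If $K_Nu=y\neq0$, then $\|Q_u\|_N^2=\sum_j\bar u_jf(x_j)$. Writing $f=\mathcal Fv+(f-\mathcal Fv)$ gives, for every $v$,

$$\|Q_u\|_N\le\|v\|_N+\frac{\|u\|_1}{\|Q_u\|_N}\,\|f-\mathcal Fv\|_\infty. \tag{2}$$

**Why Finite Width Helps.** Informally, the data determine the Taylor coefficients of the interpolant up to degree $r$. The first undetermined coefficient is an $r$-th moment of the frequencies divided by $r!$. For a Gaussian, that moment is carried by frequencies of size $\sqrt r$. A sample of $N$ weights contains no frequency much larger than $\sqrt{\log N}$. This suggests an error of size $L^r/r!\approx\tau^r$.

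## 4 Theoretical Analysis

We first give the rate for general $d$ and $q$, and then sharpen it in one variable. The proofs are in the appendix.

**Theorem 1 (Test Error at Every Width).** *Let $f\ne0$ be an order-$q$ function of exponential type, and let $m^{1+\delta}\le N\le\infty$. For every $\varepsilon>0$, w.h.p. each of the three quantities*

$$\mathcal E(\hat f_N),\qquad \min_{g\in\mathcal V_N}\mathcal E(g),\qquad \lambda_{\min}(K_N)$$

*lies within a factor $r^{\varepsilon r}$ of*

$$\tau^{2r}=\Big(\frac{\min\{r,\log N\}}{r^2}\Big)^{r}.$$

Substituting particular widths gives the following rates.

| Width $N$ | Test error |
|---|---|
| $m^{a}$, $a>1$ | $r^{-(2+o(1))r}$ |
| $\exp(r^\beta)$, $0<\beta<1$ | $r^{-(2-\beta+o(1))r}$ |
| $N\ge e^{r}$, including the kernel | $r^{-(1+o(1))r}$ |

Comparing the first and last rows answers our question.

**Corollary 1.1 (Polynomial Width Squares the Error).** *If $m^{1+\delta}\le N\le m^{C}$, then, in probability,*

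$$\mathcal E(\hat f_N)=\Big(\min_{g\in\mathcal V_\infty}\mathcal E(g)\Big)^{2+o(1)}.$$

The minimum on the right allows the kernel coefficients to be chosen with full knowledge of $f$. Theorem 1 also shows that test error and smallest Gram eigenvalue have the same exponent. This is a target-by-target counterpart of the worst-case trade-off between accuracy and conditioning found by Schaback (1995).

The upper bound extends to sparse estimators.

**Corollary 1.2 (Basis Pursuit and Pruned Models).** *In the setting of Theorem 1, suppose $\log N\le r$. For every $\varepsilon>0$, w.h.p. $\|A^\dagger y\|_1\le C^r$, and all $c$ with $Ac=y$ satisfy*

$$\|g_c-f\|_\infty\le r^{\varepsilon r}\tau^r(1+\|c\|_1).$$

*Hence the minimum $\ell_1$-norm interpolant obeys the upper bound of Theorem 1. So does every SHRIMP iterate that interpolates the data and has $\ell_1$-norm $r^{o(r)}$.*

Theorem 1 does not distinguish between polynomial widths, but the next result does. An *exponential polynomial* is a finite sum $\sum_lp_l(x)e^{i\zeta_lx}$, with polynomials $p_l$ and $\zeta_l\in\mathbb C$.

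**Theorem 2 (Exact Base in One Variable).** *Let $d=q=1$, let $f\neq0$ be an exponential polynomial, and let $m^{1+\delta}\le N\le\infty$. Then, in probability,*

$$\mathcal E(\hat f_N)^{1/m}=(1+o(1))\,\frac{4\sigma^2}{m}\,te^{-t},\qquad t=\min\Big\{1,\frac{\log(N/m)}{2m}\Big\}.$$

For $N=m^a$ the right side is asymptotic to $2\sigma^2(a-1)(\log m)/m^2$. For the kernel it is asymptotic to $4\sigma^2/(em)$. Since $te^{-t}$ increases strictly on $(0,1]$, the kernel's base is attained exactly when $\log N\ge(2-o(1))m$.

**Remark 2.1.** Both theorems also hold for the real dictionary $[\cos,\sin]$, which amounts to replacing $\rho_N$ by its symmetrization. The moments of $|\omega|$ are unchanged, and lower bounds on $\|\cdot\|_N^2$ lose at most a factor of two. In Lemma C.2, one also places roots at the reflected outlying weights.

## 5 Discussion

On smooth noiseless low-order targets, a random feature model of polynomial width is more accurate than anything in the span of the limiting kernel's sections. The gain comes from the absence of rare high frequencies. It is lost gradually as the width grows and those frequencies enter the sample.

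Our results are asymptotic in $m$, with fixed dimension and bandwidth, exact labels and exact arithmetic. They do not cover a bandwidth tuned with $m$, and we do not claim that they account for particular floating-point measurements. Whether magnitude pruning improves the exponent further, by keeping frequencies close to those of the target, remains open.

## References

- F. Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- P. Borwein and T. Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer.
- Yu. Brudnyi and M. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- A. Hashemi, H. Schaeffer, R. Shi, U. Topcu, G. Tran and R. Ward (2021). Generalization bounds for sparse random feature expansions. arXiv:2103.03191.
- A. Jacot, B. Şimşek, F. Spadaro, C. Hongler and F. Gabriel (2020). Implicit regularization of random feature models. *ICML*.
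- K. Jetter, J. Stöckler and J. D. Ward (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68.
- K. Kandasamy and Y. Yu (2016). Additive approximations in high dimensional nonparametric regression via the SALSA. *ICML*.
- T. Karvonen and Y. Suzuki (2022). Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473.
- T. Kim (2026). Loop corrections in random feature models: mixed train-test covariances beyond the mean kernel. arXiv:2604.12827.
- B. Ya. Levin (1996). *Lectures on Entire Functions*. AMS.
- N. Littlestone and M. Warmuth (1986). Relating data compression and learnability. Manuscript.
- S. Mei, T. Misiakiewicz and A. Montanari (2021). Generalization error of random features and kernel methods: hypercontractivity and kernel matrix concentration. arXiv:2101.10588.
- P. Ming and H. Yu (2025). Spectral convergence of random feature method in one dimension. arXiv:2507.07371.
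- P. Ming and H. Yu (2026). Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401.
- A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- A. Rudi and L. Rosasco (2017). Generalization properties of learning with random features. *NeurIPS*.
- E. Saff and V. Totik (1997). *Logarithmic Potentials with External Fields*. Springer.
- R. Schaback (1995). Error estimates and condition numbers for radial basis function interpolation. *Adv. Comput. Math.* 3.
- J. Simon, D. Karkada, N. Ghosh and M. Belkin (2024). More is better in modern machine learning. *ICLR*; arXiv:2311.14646.
- H. Wendland (2005). *Scattered Data Approximation*. Cambridge University Press.
- Y. Xie, B. Shi, H. Schaeffer and R. Ward (2021). SHRIMP: Sparser random feature models via iterative magnitude pruning. arXiv:2112.04002.
- D. Yarotsky (2013). Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. *J. Approx. Theory* 166.
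- Y. Yomdin (2011). Remez-type inequality for discrete sets. *Israel J. Math.* 186.

# Appendix

The appendix has three parts:

- Appendix A: Polynomials at Random Points
- Appendix B: Proofs of Theorem 1 and Corollary 1.2
- Appendix C: Proof of Theorem 2

## A Polynomials at Random Points

We use two classical facts about a polynomial $p$ of degree at most $k\ge1$ on $I=[-1,1]^{d'}$, where $d'\le d$.

**(P1)** The sum of the absolute values of its coefficients, its supremum on $I$, and its $L^2(I)$ norm agree up to factors $C^k$.

**(P2)** *Remez inequality.* If $E\subseteq I$ has positive measure, then $\sup_I|p|\le(4d'|I|/|E|)^k\sup_E|p|$ (Brudnyi and Ganzburg, 1973). If $d'=1$ and $|E|\ge(1-\eta^2)|I|$ with $\eta\le\frac12$, the factor may be replaced by $\big(\frac{1+\eta}{1-\eta}\big)^k\le e^{3\eta k}$ (Borwein and Erdélyi, 1995, §5.1).

Supremum inequalities pass from real to complex polynomials by multiplying by a unimodular constant and taking real parts.

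The first lemma uses the sample compression argument of Littlestone and Warmuth (1986).

**Lemma A.1 (Norming Sets).** *Fix $\eta\in(0,1)$. Let $U$ be a real space of polynomials of degree at most $k$, with $\dim U\le(1-\eta)M$. Let $z_1,\dots,z_M$ be i.i.d. uniform on $I$. With probability at least $1-2^{-M}$,*

$$\sup_I|p|\le C^k\max_j|p(z_j)|\qquad\text{for all }p\in U+iU,$$

*where $C$ depends only on $\eta$ and $d$.*

*Proof.* Nonzero polynomials vanish on null sets. So almost surely, any $\dim U$ of the points determine an element of $U$ uniquely from its values. The polytope $\{p\in U:\max_j|p(z_j)|\le1\}$ is then bounded, and $\sup_I|p|$ is maximized at a vertex.

Each vertex is obtained by prescribing values $\pm1$ at $\dim U$ points. There are at most $3^M$ such candidates. Put $a=6^{-1/\eta}$. If a candidate has $\sup_I|p|>(4d/a)^k$, then by (P2) the set $\{|p|\le1\}$ has probability at most $a$. At least $\eta M$ points are independent of the candidate, so it lies in the polytope with conditional probability at most $a^{\eta M}=6^{-M}$. A union bound finishes the proof. ∎

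**Lemma A.2 (Moments of the Data).** *Fix $\varepsilon\in(0,1)$. W.h.p., every $u\in\mathbb C^m$ satisfies*

$$\max_{\alpha\in\mathcal A,\ |\alpha|\le(1+\varepsilon)r}\Big|\sum_ju_jx_j^\alpha\Big|\ge r^{-\varepsilon r}\|u\|_1 .$$

*Proof.* Put $\eta=\varepsilon/(2(d+q+3))$ and $\Gamma=r^{d+q+3}$. Let $U$ be the real span of $m$ monomials from $\mathcal P_{(1+\varepsilon)r}$, including all those of $\mathcal P_{\eta r}$. Fix $j$. As a measurable function of the other $m-1$ points, choose $p\in U$ that vanishes at them and has $\|p\|_\infty=1$. We show that $|p(x_j)|$ is not too small.

Let $J$ take the Taylor polynomial of degree $\lfloor\eta r\rfloor$ at $x_j$. It projects $U$ onto the real polynomials in $\mathcal P_{\eta r}$. Its kernel depends only on $x_j$ and has dimension at most $(1-\eta^q/2)(m-1)$. Condition on $x_j$ and apply Lemma A.1 to this kernel. Outside an event of probability $2^{1-m}$,

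$$\|p-Jp\|_\infty\le C^r\max_{l\ne j}|Jp(x_l)|,\qquad\text{and hence}\qquad\|Jp\|_\infty\ge C^{-r}.$$

Next, any fixed polynomial $g$ of degree at most $2r$ satisfies

$$\mu\{|\partial_lg|>\Gamma|g|\}\le4r^2/\Gamma .$$

This is trivial for $g=0$. Otherwise, on almost every line in direction $l$ we have $g'/g=\sum_z(x-z)^{-1}$, with at most $2r$ roots $z$. The sum can exceed $\Gamma$ in modulus only within distance $2r/\Gamma$ of a root.

Now condition on the other points, and apply this bound to all derivatives of $p$ and all directions. Outside an event of probability $Cr^{d+2}/\Gamma=o(1/m)$, we obtain $|\partial^\alpha p(x_j)|\le\Gamma^{|\alpha|}|p(x_j)|$ for all $\alpha$. Thus $\|Jp\|_\infty\le e^{2d}\Gamma^{\eta r}|p(x_j)|$.

A union bound shows that, w.h.p., $|p(x_j)|\ge C^{-r}r^{-\varepsilon r/2}$ for every $j$ and its associated $p$. By (P1),

$$|u_j|\,|p(x_j)|=\Big|\sum_lu_lp(x_l)\Big|\le C^r\max_{\alpha\in\mathcal A,\ |\alpha|\le(1+\varepsilon)r}\Big|\sum_lu_lx_l^\alpha\Big|.$$

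Dividing by $|p(x_j)|$ and summing over $j$ proves the lemma. ∎

For a polynomial $T(\omega)=\sum b_\alpha\omega^\alpha$, write $|T|_L=\sum|b_\alpha|L^{|\alpha|}$.

**Lemma A.3 (Moments of the Weights).** *W.h.p., the following hold for integers $k\ge0$.*

*(a) $\||\omega|^k\|_N\le C^rL^k$ for $k\le4r$.*

*(b) $C^{-r}L^k|T|_L\le\||\omega|^kT\|_N\le C^rL^k|T|_L$ for $k\le r$ and all $T\in\mathcal P_{2r}$.*

*Proof.* For $k\le4r$ we have $\mathbb E\||\omega|^k\|_N^2\le(Cr)^k$. Markov's inequality and a union bound give $\||\omega|^k\|_N^2\le r^2(Cr)^k$ for all such $k$, w.h.p. For finite $N$, also $\max_l|\omega_l|\le C\sqrt{\log N}$ w.h.p. These two bounds give (a). The triangle inequality then gives the upper bound in (b).

For the lower bound, we claim that w.h.p., for every $S$ and every polynomial $G$ of degree at most $3r$ on $\mathbb R^S$, block $S$ contributes at least $C^{-r}|G|_L^2$ to $\int|G|^2d\rho_N$. This suffices: choose $S$ to contain the variables of the largest term in $|T|_L$, and take $G$ to be $T|_{\mathbb R^S}$ times the $k$-th power of a coordinate in $S$.

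Put $\theta=\exp\big(-\frac{\delta}{2(1+\delta)}L^2\big)$. Then $\theta\ge e^{-r}$ and $\theta N\ge m^{1+\delta/2}$. For a small constant $a>0$, the Gaussian law on $\mathbb R^S$ dominates $\theta$ times the uniform law on $I'=[-aL,aL]^S$. For $N=\infty$, the claim now follows from (P1) after rescaling.

For finite $N$, generate each draw as a mixture that is uniform on $I'$ with probability $\theta$. W.h.p., at least $\theta n/2$ draws are uniform. Let $M\le Cm$ be twice the dimension of the space of polynomials of degree at most $3r$ on $\mathbb R^S$. Split the uniform draws into at least $\theta n/(4M)$ disjoint groups of size $M$.

By Lemma A.1 and Markov's inequality, w.h.p. at least half of these groups satisfy the conclusion of that lemma on $I'$. The contribution of block $S$ is then at least

$$\frac{\theta}{8BM}\,C^{-r}\sup_{I'}|G|^2 .$$

The claim follows from (P1). ∎

## B Proofs of Theorem 1 and Corollary 1.2

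Fix $\varepsilon\in(0,1/20]$. We prove the bounds with a fixed multiple of $\varepsilon$ in the exponent, which suffices. We work on the events of Lemmas A.2 and A.3, and on that of Lemma A.1 for the data and the space $\mathcal P_{(1-\varepsilon)r}$.

### B.1 Taylor Remainders

We use $|e^{iz}-\sum_{j\le k}(iz)^j/j!|\le|z|^{k+1}/(k+1)!$ for real $z$, together with $1/j!\le e^rr^{-j}$.

Let $h=\mathcal Fv-f$, and let $h_k$ be its Taylor polynomial of degree $\lfloor k\rfloor$ at zero. Then $h_k\in\mathcal P_k$, because $f$ has order $q$ and every weight is $q$-sparse. For $0\le2s\le k\le2r$ with $s$ an integer, Cauchy–Schwarz, Lemma A.3(a) and Definition 2.1 give

$$\|\Delta^s(h-h_k)\|_\infty\le\frac{C^rL^{\lfloor k\rfloor+1}(1+\|v\|_N)}{(\lfloor k\rfloor+1-2s)!}\le C^rr^{2s}\tau^k(1+\|v\|_N). \tag{3}$$

On the support of $\rho_N$, the Taylor polynomial of $Q_u$ of degree $\lfloor k\rfloor$ equals

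$$T_{u,k}(\omega)=\sum_{\alpha\in\mathcal A,\ |\alpha|\le k}\frac{(-i\omega)^\alpha}{\alpha!}\sum_ju_jx_j^\alpha .$$

In the same way, for $k\le2r$ and integers $0\le s\le r$,

$$\big\||\omega|^s(Q_u-T_{u,k})\big\|_N\le C^rL^s\tau^k\|u\|_1. \tag{4}$$

### B.2 The Smallest Eigenvalue

Write $T_u=T_{u,2r}$. Lemma A.2, the bound $\alpha!\le(2r)^{|\alpha|}$, and $\tau\ge1/r$ give

$$|T_u|_L\ge C^{-r}r^{-\varepsilon r}\tau^{(1+\varepsilon)r}\|u\|_1\ge C^{-r}r^{-2\varepsilon r}\tau^r\|u\|_1 .$$

Since $\tau^r\le r^{-r/2}$, the right side of (4) with $k=2r$ is at most $r^{-r/3}L^s|T_u|_L$. Lemma A.3(b) therefore yields, for all $u$ and integers $0\le s\le r$,

$$C^{-r}L^s|T_u|_L\le\big\||\omega|^sQ_u\big\|_N\le C^rL^s|T_u|_L . \tag{5}$$

In particular,

$$\|Q_u\|_N\ge r^{-3\varepsilon r}\tau^r\|u\|_1 . \tag{6}$$

By (1), $\lambda_{\min}(K_N)\ge r^{-6\varepsilon r}\tau^{2r}$. Thus $K_N$ is invertible and $\hat f_N$ interpolates the data.

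Conversely, $\dim\mathcal P_{(1-\varepsilon)r}<m$, so some $u\ne0$ has $T_{u,(1-\varepsilon)r}=0$. Then (4) gives $\lambda_{\min}(K_N)\le C^r\tau^{2(1-\varepsilon)r}\le r^{3\varepsilon r}\tau^{2r}$.

### B.3 Upper Bound on the Test Error

We first bound the norm of the interpolant by duality, as in the norming set method of Jetter et al. (1999). On $\mathcal P_{2r}$, the functional $\Lambda(T)=(T(-i\nabla)f)(0)$ satisfies

$$|\Lambda(T)|\le C^r|T|_L\le C^r\|T\|_N .$$

So there is a $v$ with $\|v\|_N\le C^r$ and $\int Tv\,d\rho_N=\Lambda(T)$ for all $T\in\mathcal P_{2r}$. This says that $\mathcal Fv$ and $f$ have the same Taylor polynomial of degree $\lfloor2r\rfloor$. By (3), $\|\mathcal Fv-f\|_\infty\le C^r\tau^{2r}$. Inserting this and (6) into (2) gives

$$\|Q_u\|_N\le C^r\qquad\text{for }u=K_N^{-1}y. \tag{7}$$

Let $h=\hat f_N-f$ and $k=(1-\varepsilon)r$. Since $h$ vanishes at the data, Lemma A.1 gives $\|h_k\|_\infty\le C^r\|h-h_k\|_\infty$. By (3) and (7),

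$$\|h\|_\infty\le C^r\tau^{(1-\varepsilon)r}\le r^{2\varepsilon r}\tau^r .$$

### B.4 Lower Bound on the Whole Span

Let $u$ be arbitrary, and put $Q=Q_u$ and $h=\mathcal FQ-f$. If $\|Q\|_N\le\|f\|_2/2$, then $\|h\|_2\ge\|f\|_2/2$ and we are done. So assume $\|Q\|_N>\|f\|_2/2$.

Let $s=\lceil\varepsilon r\rceil$. Applying (1) to $v=|\omega|^{2s}Q$ gives

$$\big\||\omega|^sQ\big\|_N^2=\sum_j\bar u_j(-\Delta)^sh(x_j)+\sum_j\bar u_j(-\Delta)^sf(x_j). \tag{8}$$

By (5), the left side is at least $C^{-r}L^{2s}\|Q\|_N^2$.

To bound the last sum, expand $\Delta^sf=\sum_{\alpha\in\mathcal A}a_\alpha x^\alpha/\alpha!$, where $|a_\alpha|\le C^{r+|\alpha|}$. The terms with $|\alpha|\le2r$ contribute at most $C^r|T_u|_L$. The remaining terms contribute at most $C^r\tau^{2r}\|u\|_1$. By (5) and (6), the last sum in (8) is therefore at most $C^r\|Q\|_N\le C^r\|Q\|_N^2$ in modulus.

Because $L\to\infty$, the factor $L^{2s}$ exceeds every fixed $C^r$. Hence (8) forces $\|u\|_1\|\Delta^sh\|_\infty\ge\|Q\|_N^2$. With (6), this gives

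$$\|\Delta^sh\|_\infty\ge r^{-3\varepsilon r}\tau^r\|Q\|_N .$$

On $\mathcal P_{2r}$, the Laplacian multiplies the sum of the absolute values of the coefficients by at most $4r^2$. So (P1), together with (3) applied both with this $s$ and with $s=0$, gives

$$\|\Delta^sh\|_\infty\le C^rr^{2s}\big(\|h\|_2+\tau^{2r}\|Q\|_N\big).$$

Combining the last two displays, and using $5\varepsilon\le1/4$ and $\tau^r\le r^{-r/2}$,

$$\|h\|_2\ge\big(C^{-r}r^{-5\varepsilon r}-\tau^r\big)\tau^r\|Q\|_N\ge r^{-6\varepsilon r}\tau^r .$$

This holds for all $u$ simultaneously. Since $\hat f_N\in\mathcal V_N$, Theorem 1 follows. ∎

### B.5 Proof of Corollary 1.2

When $\log N\le r$, w.h.p. all weights satisfy $|\omega_l|\le CL$. Then (3) holds for $h=g_c-f$ with $\|c\|_1$ in place of $\|v\|_N$. The last step of Section B.3 now applies to every interpolating $c$. Finally, $(A^\dagger y)_l=Q_u(\omega_l)/N$ for $u=K_N^{-1}y$, so (7) gives $\|A^\dagger y\|_1\le\|Q_u\|_N\le C^r$. ∎

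## C Proof of Theorem 2

Here $r=m$, and the estimates of Appendix B remain available. Put

$$\ell=\sigma\sqrt{mt},\qquad\Theta=\ell^me^{-mt/2},\qquad s=\big\lceil m/(\log m)^{1/4}\big\rceil,\qquad D=m+s .$$

Since $N\ge m^{1+\delta}$, we have $cL\le\ell\le CL$ and $c\sqrt{\log m}\le\ell\le\sigma\sqrt m$. The choice of $s$ ensures that, for every fixed $C$,

$$C^s\binom ms=e^{o(m)},\qquad C^m\tau^s\to0 .$$

We write $X\lesssim Y$ if, for every fixed $\eta>0$, w.h.p. $X\le e^{\eta m}Y$, simultaneously for all polynomials, indices and points involved. Let $\partial=d/dx$, and fix a monic polynomial $R$ with $R(-i\partial)f=0$.

The plan is to factor the error as $\prod_j(x-x_j)$ times an entire function, and to show that this function has size $e^{o(m)}\Theta/m!$.

### C.1 Two Polynomial Lemmas

Define the weighted norm

$$\|T\|_*=\max_{-2\ell\le\omega\le2\ell}|T(\omega)|e^{-\omega^2/(4\sigma^2)} .$$

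Part (a) below uses the interval-counting idea behind discrete Remez inequalities (Yomdin, 2011). Parts (b) and (c) are weighted Bernstein–Walsh estimates (cf. Saff and Totik, 1997).

**Lemma C.1.** *Every polynomial $T=\sum_{k\le D}b_k\omega^k$ satisfies:*

*(a) $\|T\|_*\lesssim\|\min(1,|R|)\,T\|_N$;*

*(b) $|T(\zeta)|\lesssim\|T\|_*$ on any fixed bounded subset of $\mathbb C$;*

*(c) $|b_k|\lesssim\|T\|_*\,\ell^{m-k}/\Theta$ for $m-s\le k\le D$.*

*Proof.* (a) Assume $T\neq0$ and fix a small $\eta>0$. Choose an interval $I\subset[-2\ell,2\ell]$ of length $\eta\ell$ containing a point where $\|T\|_*$ is attained. The weight varies on $I$ by a factor of at most $e^{\eta m}$. By (P2), the set

$$\{\omega\in I:|T(\omega)|\ge e^{-4\eta D}\max_I|T|\}$$

has measure at least $\eta^3\ell$. It is a union of $O(m)$ intervals.

Remove from this set the points within distance $1$ of the real part of a root of $R$, and those with $|\omega|>(2-\eta^3/4)\ell$. What remains contains an interval of length $c\ell/m\ge2/m$. It therefore contains a cell $[j/m,(j+1)/m]$ with $j\in\mathbb Z$, and $|R|\ge1$ on this cell.

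For finite $N$, every cell inside $\{|\omega|\le(2-\eta^3/4)\ell\}$ satisfies $\omega^2/(2\sigma^2)\le(1-\eta^3/8)\log(N/m)$. Its expected number of weights is thus at least $c(N/m)^{\eta^3/8}\ge cm^{\delta\eta^3/8}$. There are $O(m^2)$ such cells. By Chernoff's bound, w.h.p. $\rho_N$ gives each of them at least half its Gaussian mass. For $N=\infty$ this is automatic. Integrating over the chosen cell gives

$$\|\min(1,|R|)T\|_N^2\ge\frac cm\,e^{-2\eta m-8\eta D}\|T\|_*^2 .$$

Since $\eta$ is arbitrary, (a) follows.

(b) Substitute $\omega=\ell(z+1/z)$. The function $z^DT(\omega)e^{-mt(1+z^2)/2}$ is entire in $z$, and its maximum modulus on $|z|=1$ is $\|T\|_*$. Hence

$$|T(\omega)|\le\|T\|_*\,|z|^{-D}\big|e^{mt(1+z^2)/2}\big|\qquad(0<|z|\le1).$$

For bounded $\omega$ we have $|1+z^2|\le|\omega|/\ell\to0$, and so $|z|\to1$. This proves (b).

(c) On the circle $|\omega|=\ell/\eta$, with $\eta\le1/4$, we have $|z|^{-1}\le1+1/\eta$ and $|z|\le2\eta$. Cauchy's estimate gives

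$$|b_k|\le\|T\|_*\,\ell^{-k}e^{mt/2}\,\eta^{-2s}(1+\eta)^De^{2\eta^2m}.$$

Since $\ell^{-k}e^{mt/2}=\ell^{m-k}/\Theta$ and $\eta$ is arbitrary, (c) follows. ∎

The quantity $T(-i\partial)f(z)$ is a linear combination of finitely many derivatives of $T$ at the points $\zeta_l$, with coefficients bounded for $|z|\le20$. Cauchy's estimate and parts (a) and (b) therefore give

$$\max_{|z|\le20}|T(-i\partial)f(z)|\lesssim\|T\|_N\qquad(\deg T\le D). \tag{9}$$

**Lemma C.2.** *W.h.p. there is a polynomial $V(\omega)=\omega^m+\sum_{k<m-s}v_k\omega^k$ with $|v_k|\le C^m\ell^{m-k}$ and $\|Ve^{20|\omega|}\|_N\lesssim\Theta$.*

*Proof.* Put $a=\lfloor t(m-2s)\rfloor$. We define three monic polynomials.

- $W_1=\sigma^a\mathrm{He}_a(\omega/\sigma)$ is the Hermite polynomial of degree $a$. Its roots lie in $[-2\sigma\sqrt a,2\sigma\sqrt a]\subseteq[-2\ell,2\ell]$.
- $W_2$ is the Chebyshev polynomial of degree $m-2s-a$ for $[-2\ell,2\ell]$. On that interval $|W_2|\le2\ell^{m-2s-a}$. If $t=1$, then $W_2=1$.
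- $W_3$ has degree $s$. If $t=1$, it is $\omega^s$. If $t<1$, it has a root at each weight outside $[-2\ell,2\ell]$, and its remaining roots are at zero.

The last choice is possible w.h.p. Indeed, for $t<1$ the expected number of outlying weights is at most $CNe^{-2mt}/\ell=Cm/\ell=o(s)$. In that case, w.h.p. all weights also have modulus at most $C\sqrt{\log N}\le C\ell$.

The product $W=W_1W_2W_3$ has degree $m-s$, and its roots have modulus at most $C\ell$. Let $Z$ be the quotient on dividing $\omega^m$ by $W$, and put $V=WZ$. Then $\deg(V-\omega^m)<m-s$.

The coefficient of $\omega^{s-j}$ in $Z$ is the complete homogeneous symmetric polynomial of degree $j$ in the roots of $W$. Its modulus is at most $\binom mj(C\ell)^j$. Consequently, for complex $\omega$,

$$|W_3Z|\le e^{o(m)}(\ell+|\omega|)^{2s},\qquad|V|\le C^m(\ell+|\omega|)^m .$$

Cauchy's estimate on $|\omega|=\ell$ gives the bounds on $v_k$.

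Next, $\mathbb E\|W_1\|_N^2=\sigma^{2a}a!\le e^{o(m)}\ell^{2a}e^{-mt}$, because $mt-2s-1\le a\le mt$. Markov's inequality gives $\ell^{m-a}\|W_1\|_N\lesssim\Theta$.

If $t<1$, then $V$ vanishes at all outlying weights, and on $[-2\ell,2\ell]$ we have

$$|V|e^{20|\omega|}\le e^{o(m)}\ell^{m-a}|W_1| .$$

This proves the lemma in that case.

If $t=1$, the same bound holds on $[-M\ell,M\ell]$ for any fixed $M$. Outside this interval, $|V|^2e^{40|\omega|}\le(C|\omega|)^{2m}e^{40|\omega|}$. Since $\ell=\sigma\sqrt m$, the Gaussian integral of this bound over $|\omega|>M\ell$ is at most $\ell^{2m}e^{-2m}=e^{-m}\Theta^2$ when $M$ is large. Markov's inequality finishes the proof. ∎

### C.2 The Coefficients of the Interpolant

Let $u=K_N^{-1}y$ and $Q=Q_u=\sum_kb_k\omega^k$. Put $\Pi(x)=\prod_j(x-x_j)$.

The coefficient of $x^k$ in $\Pi(x)/(x-x_j)$ has modulus at most $\binom{m-1}k$. Also $|\sum_lu_lx_l^k|=k!\,|b_k|$. Pairing this polynomial with $u$ gives

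$$|u_j|\,|\Pi'(x_j)|\le\sum_{k<m}\binom{m-1}kk!\,|b_k|. \tag{10}$$

By (5), $|b_k|\le C^mL^{-k}\|Q\|_N$ for $k<m$. Moreover, $\int|x-x'|^{-1/2}d\mu(x')\le2$ for every $x$, so $\mathbb E|\Pi'(x_j)|^{-1/2}\le2^m$. Thus w.h.p. $\min_j|\Pi'(x_j)|\ge9^{-m}$, and (10) yields

$$\|u\|_1\le C^m\tau^{-m}\|Q\|_N. \tag{11}$$

Repeat the duality argument of Section B.3, using (9) and degree $D$. It gives a $v$ with $\|v\|_N\lesssim1$ and $\|\mathcal Fv-f\|_\infty\le C^m\tau^D$. By (2) and (11), $\|Q\|_N\le\|v\|_N+C^m\tau^s$. In the other direction, Theorem 1 gives $\|Q\|_N\ge\|\hat f_N\|_2\ge\|f\|_2/2$. Therefore

$$1\lesssim\|Q\|_N\lesssim1. \tag{12}$$

Let $T=T_{u,D}$. By (4) and (11), $\|Q-T\|_N\le C^m\tau^s\|Q\|_N$. The set $\{|R|<1\}$ is bounded, so Lemma C.1(a) and (b) give $\|T\|_N\lesssim\|\min(1,|R|)T\|_N$. Replacing $T$ by $Q$ and absorbing the remainder, we obtain

$$1\lesssim\|RQ\|_N. \tag{13}$$

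We now return to (10). Lemma C.1(a) and (12) give $\|T\|_*\lesssim1$. For $k\ge m-s$, use Lemma C.1(c), $\binom{m-1}k=e^{o(m)}$ and $k!\,\ell^{m-k}\le m!$. For $k<m-s$, use $|b_k|\le C^m\ell^{-k}$ and $k!/m!\le(e/m)^{m-k}$. The latter terms total at most $C^m\tau^sm!/\ell^m\le m!/\Theta$. Hence

$$|u_j|\,|\Pi'(x_j)|\lesssim m!/\Theta\qquad\text{for all }j. \tag{14}$$

### C.3 The Error Divided by the Node Polynomial

Let $h=\hat f_N-f$. The function $H=h/\Pi$ is entire. We prove that

$$\max_{|z|\le20}|H(z)|\lesssim\frac{\Theta}{m!}\lesssim\max_{|z|\le2}|H(z)|. \tag{15}$$

**Upper bound.** The value $H(z)$ is the divided difference of $h$ at $x_1,\dots,x_m,z$. By the Hermite–Genocchi formula, $\max|H|\le\max|h^{(m)}|/m!$ on any disc centered at zero with radius at least one.

We begin with a crude bound. By Cauchy–Schwarz, $\||\omega|^me^{21|\omega|}\|_N^2\le\||\omega|^{2m}\|_N\|e^{42|\omega|}\|_N$. The last factor is at most $m$ w.h.p., by Markov's inequality. With Lemma A.3(a) and (12), this gives $|h^{(m)}|\le(C\ell)^m$ on $|z|\le21$. Hence $|h|\le(C\ell)^m/m!$ on that disc. Cauchy's estimate now gives, for $|z|\le20$ and $k<m-s$,

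$$|h^{(k)}(z)|\le(C\ell)^m\frac{k!}{m!}\le C^m\ell^k\tau^s .$$

Take $V$ from Lemma C.2. On $|z|\le20$, the difference between $V(-i\partial)h$ and $(-i\partial)^mh$ is then at most $C^m\ell^m\tau^s\le\Theta$. On the same disc,

$$|V(-i\partial)\hat f_N(z)|=\Big|\int VQe^{i\omega z}d\rho_N\Big|\le\|Ve^{20|\omega|}\|_N\|Q\|_N\lesssim\Theta,$$

and $|V(-i\partial)f(z)|\lesssim\Theta$ by (9). Thus $|h^{(m)}|\lesssim\Theta$ there, which proves the first half of (15).

**Lower bound.** Let $P$ be the polynomial equal to $|R|^2$ on the real line. It is a multiple of $R$, so $P(-i\partial)f=0$. By (1),

$$\|RQ\|_N^2=\sum_j\bar u_j\,\big(P(-i\partial)h\big)(x_j).$$

W.h.p., the data points are $m^{-3}$-separated. In that case $|\Pi(z)|\le e|\Pi'(x_j)|$ for $|z-x_j|\le m^{-4}$. Since $P$ has fixed degree, Cauchy's estimate on this small disc gives

$$\big|\big(P(-i\partial)h\big)(x_j)\big|\le m^C|\Pi'(x_j)|\max_{|z|\le2}|H(z)| .$$

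Together with (13) and (14), this yields $1\lesssim(m!/\Theta)\max_{|z|\le2}|H|$. This completes the proof of (15).

### C.4 Conclusion

We use Cartan's minimum modulus theorem (Levin, 1996, Lecture 11) in the following form. Suppose $G$ is holomorphic on $|z|\le20$, with $|G|\le1$ there and $\max_{|z|\le2}|G|\ge e^{-b}$. Then for each $\eta>0$, we have $|G|\ge e^{-C_\eta b}$ on $[-1,1]$ outside a set of length $\eta/4$. By (15), it follows that $\Theta/m!\lesssim|H(x)|$ outside a set of that length.

It remains to estimate $\Pi$. Let

$$\Phi(x)=\int\log|x-x'|\,d\mu(x')=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]-1 .$$

This function is continuous, even, and increasing on $[0,1]$, with $\Phi(1)=\log(2/e)$.

For fixed $\kappa>0$, the functions $\log\max\{|x-x'|,\kappa\}$ are bounded and Lipschitz in $x$. Their means are at most $\Phi(x)+\kappa$. The uniform law of large numbers, with $\kappa$ arbitrary, gives $\|\Pi\|_\infty\lesssim(2/e)^m$.

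Conversely, $m^{-1}\log|\Pi(x)|$ has mean $\Phi(x)$ and variance $O(1/m)$, uniformly in $x$. By Chebyshev's inequality and Fubini's theorem, w.h.p. $|\Pi|\ge e^{m(\Phi(1-\eta)-\eta)}$ on at least half of $[1-\eta,1]$. This bound and the lower bound on $|H|$ hold together on a set of length at least $\eta/4$.

Since $h=\Pi H$ and $\eta$ is arbitrary, we conclude that, in probability,

$$\|h\|_2=e^{o(m)}\Big(\frac2e\Big)^m\frac{\Theta}{m!}=e^{o(m)}\Big(\frac{2\ell e^{-t/2}}m\Big)^m .$$

Squaring, taking $m$-th roots and substituting $\ell^2=\sigma^2mt$ proves Theorem 2. ∎
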